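\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}_{\bm\lambda}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\mm}{\mathbf{m}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Error bounds for the ordered Weber problem]{Elementary Proofs of the Error Bounds for the Ordered Weber Problem under Spatial Uncertainty}
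\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blanco and Mart\'inez-Ant\'on state two theorems on the ordered Weber problem with random demands. One bounds the loss caused by moving spherically symmetric demands to their centers. We prove it in two displayed lines, for every norm, for all integrable demands centered at their means, and with half the constant, which is optimal. The other bounds the finite-sample error of the sample average approximation. We show that it is false as stated, and we prove a corrected version with explicit constants, using neither Rademacher complexities nor chaining. For the Euclidean norm, the only probabilistic tool is the variance of a sample mean. Examples show that each correction is needed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In the Weber problem, a facility is placed so that its total weighted distance to some demand points is as small as possible. Ordered versions weight the distances by rank, and so include the min-max problem \citep{NP}. \citet{BM} extend this model to random demands and study two ways of making it computable: replacing each demand by a sample, or by its center. Their two theorems, numbered 6 and 8, bound the loss in each case.

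Their Theorem~8 concerns centers. Its proof first shows that the center of a spherically symmetric law minimizes the expected distance. This takes a separate argument on the line, a differentiation under the integral, a disintegration over spheres, and a comparison of angles in two cases. A theorem of \citet{Geo} then finishes the proof. We need none of these steps. The closest earlier work is the theory of demand aggregation. \citet{FLT} bound aggregation errors for monotone subadditive costs by the triangle inequality, and their argument, combined with Geoffrion's, also yields the constant of Theorem~8. It is classical as well that aggregation at centroids underestimates the Weber objective \citep[see][]{ZB,Pla,FLRT}. Our proof puts these two known observations together. The error then has a fixed sign, so it is paid only once.

Their Theorem~6 concerns samples. Its proof quotes Rademacher complexity bounds for Lipschitz empirical processes, whose usual derivation requires symmetrization, sub-Gaussian maximal inequalities and chaining. For the Euclidean norm, we instead project onto lines, where the supremum over facility locations disappears. This idea is borrowed from the analysis of distance statistics \citep{BF} and of sliced Wasserstein distances \citep{Nad,CNR}. For other norms, we adapt the textbook proof of Morrey's inequality \citep[Ch.~7]{GT}. Bounding a random function by an integral of this kind is in the spirit of \citet{GRR}. Table~\ref{tab:tools} compares the arguments.

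\begin{table}[ht]
\centering\small
\begin{tabular}{p{3.5cm}p{5.4cm}p{5.2cm}}
\toprule
\textbf{Bound} & \textbf{Original tools} & \textbf{Tools used here}\\
\midrule
Centers & Integration over spheres, Geoffrion's theorem & Jensen and triangle inequalities\\
Samples, Euclidean & Rademacher complexity bounds & Variance of a sample mean\\
Samples, any norm & Rademacher complexity bounds & H\"older and Hoeffding inequalities\\
\bottomrule
\end{tabular}
\medskip
\caption{Tools behind the error bounds.}\label{tab:tools}
\end{table}

\paragraph{\bf Main Contributions}
\begin{enumerate}
\item We prove Theorem~8 of \citet{BM} \emph{at full strength}, under weaker hypotheses and with the optimal constant (Theorem~\ref{thm:centers} and Corollary~\ref{cor:sym}).
\item We prove their Theorem~6 \emph{as stated} for the Euclidean min-sum objective, and in a \emph{corrected form} for all norms and ordered objectives (Theorem~\ref{thm:saa}).
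\item We show that their Theorem~6 \emph{cannot hold in general without corrections}. Its constant must depend on the number of demands and on their variances, and its search region must be enlarged for some norms (Examples~\ref{ex:l1} and~\ref{ex:line}).
\end{enumerate}

\paragraph{\bf Organization}
Section~\ref{sec:prelim} sets up the model and localizes its solutions. Section~\ref{sec:saa} treats samples. Section~\ref{sec:sym} treats centers and can be read right after \eqref{eq:rho}. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:conc} some closing comments.

\section{Preliminaries}\label{sec:prelim}

Fix a norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$. For $i\in[n]:=\{1,\dots,n\}$, the $i$th demand is a random vector $X_i$ with law $\mu_i$, weight $\omega_i\ge0$, and $\E\|X_i\|<\infty$. We write $f_i(y):=\E\|y-X_i\|$.

\begin{definition}[Ordered Weighted Sum]
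Given $\lambda_1\ge\dots\ge\lambda_n\ge0$ and $\bm a\in\R^n$, put $\OO(\bm a):=\sum_i\lambda_i a_{(i)}$, where $a_{(1)}\ge\dots\ge a_{(n)}$ are the sorted entries of $\bm a$.
\end{definition}

By the rearrangement inequality, $\OO(\bm a)$ is the maximum of $\sum_i\lambda_ia_{\tau(i)}$ over all permutations $\tau$. Hence $\OO$ is monotone, subadditive and positively homogeneous, as \citet{BM} also require in their proof of Theorem~8. The problem is to find
\begin{equation}\label{eq:rho}
\rho^\star:=\min_{y\in\R^d}\rho(y),\qquad \rho(y):=\OO\big((\omega_if_i(y))_i\big).
\end{equation}
Let $L:=\OO(\omega_1,\dots,\omega_n)$. We assume $L>0$, since otherwise $\rho\equiv0$. The three properties of $\OO$ give
\begin{equation}\label{eq:lip}
\big|\OO\big((\omega_ia_i)_i\big)-\OO\big((\omega_ib_i)_i\big)\big|\le L\max_i|a_i-b_i|.
\end{equation}
Thus $\rho$ is $L$-Lipschitz and $\rho(y)-L\|y\|$ is bounded. In particular, $\rho$ has a minimizer, and $L$ is its smallest Lipschitz constant.

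To localize the minimizers, take compact sets $K_i$ with $\mu_i(K_i)\ge1-\varepsilon$, where $0\le\varepsilon<\frac12$. Put $K:=\conv(\bigcup_iK_i)$, $D:=\diam K$, $r_\varepsilon:=\varepsilon D/(1-2\varepsilon)$, and
\[
\Y_\varepsilon:=\{y:\dist(y,K)\le r_\varepsilon\},\qquad
\Y^+_\varepsilon:=\{y:\dist(y,K)\le r_\varepsilon+D\}.
\]
The Euclidean case below is Proposition~4 of \citet{BM}, and we follow their descent idea without taking derivatives.

\begin{proposition}\label{prop:loc}
All minimizers of $\rho$ lie in $\Y^+_\varepsilon$. If the norm is Euclidean, they lie in $\Y_\varepsilon$.
\end{proposition}

\begin{proof}
Let $y$ be outside the set in question, let $q$ be a nearest point of $K$, and put $\delta:=\|y-q\|$. We claim that there are $y'\ne y$ and $r>r_\varepsilon$ with
\begin{equation}\label{eq:descent}
\|y-x\|-\|y'-x\|\ge\frac{r}{r+D}\,\|y-y'\|,\qquad\forall x\in K.
\end{equation}
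For a general norm, take $y':=q$ and $r:=\delta-D$, and use $\|y-x\|\ge\delta$ and $\|q-x\|\le D$. For the Euclidean norm, take $r\in(r_\varepsilon,\delta)$, $v:=(y-q)/\delta$ and $y':=q+rv$. Since $\langle v,q-x\rangle\ge0$, the unit vector $e$ in the direction of $y'-x$ satisfies $\langle v,e\rangle\ge r/(r+D)$. Then \eqref{eq:descent} follows from $\|y-x\|\ge\langle y-x,e\rangle=\|y'-x\|+\|y-y'\|\langle v,e\rangle$.

Outside $K$, the left side of \eqref{eq:descent} is at least $-\|y-y'\|$. Integrating, we get
\[
f_i(y)-f_i(y')\ge\Big((1-\varepsilon)\frac r{r+D}-\varepsilon\Big)\|y-y'\|>0,\qquad\forall i\in[n].
\]
So $\rho(y)>0$ and $\theta:=\max_if_i(y')/f_i(y)<1$, whence $\rho(y')\le\theta\rho(y)<\rho(y)$.
\end{proof}

\section{Sample Average Approximation and Finite-Sample Analysis}\label{sec:saa}

Let $\hat\mu_i$ be the empirical measure of $m_i$ independent draws from $\mu_i$, and let $m:=\min_im_i$. The sample objective $\rho_\mm$ is obtained from \eqref{eq:rho} by replacing each $\mu_i$ with $\hat\mu_i$.

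Theorem~6 of \citet{BM} asserts that, if $\rho$ has a unique minimizer, then any minimizer $\tilde y$ of $\rho_\mm$ over $\Y_\varepsilon$ satisfies
\begin{equation}\label{eq:rate}
\E\,|\rho(\tilde y)-\rho^\star|\le\frac{\Delta\,L}{\sqrt m},
\end{equation}
with $\Delta$ determined by the metric entropy of $\Y_\varepsilon$. We read their hypothesis (A2) as finiteness of first moments, as their Remark~1 does. Taken literally, it asks for a bound on $\|y-x\|$ that is uniform in $y\in\R^d$, which no norm satisfies.

Fix a nonempty compact set $\Y$, and let $R$ be the smallest radius of a closed ball containing it. We write
\[
\eta_i:=\hat\mu_i-\mu_i,\qquad G_i(y):=\int\|y-x\|\,d\eta_i(x),\qquad \osc G_i:=\max_{y,y'\in\Y}\big(G_i(y)-G_i(y')\big).
\]
The next lemma takes the place of empirical process theory.

\begin{lemma}\label{lem:osc}
Put $W:=R\sqrt{2\pi d}$ for the Euclidean norm, and $W:=32R\sqrt{2d}$ for any other norm. Then $\E(\osc G_i)^2\le W^2/m$ for all $i\in[n]$.
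\end{lemma}

\begin{proof}[Proof for the Euclidean norm]
Let $\gamma$ be the standard Gaussian measure on $\R^d$, and put
\[
S(u,t):=\int\sgn(t-\langle u,x\rangle)\,d\eta_i(x).
\]
This is a centered sample mean of variables in $[-1,1]$, so $\E S(u,t)^2\le1/m$. The identities $\|z\|=\sqrt{\pi/2}\int|\langle u,z\rangle|\,d\gamma(u)$ and $|b-s|-|a-s|=\int_a^b\sgn(t-s)\,dt$ give, for $y,y'\in\Y$,
\[
G_i(y)-G_i(y')=\sqrt{\frac\pi2}\int\!\!\int_{\langle u,y'\rangle}^{\langle u,y\rangle}S(u,t)\,dt\,d\gamma(u)
\le\sqrt{\frac\pi2}\int\!\!\int_{I_u}|S(u,t)|\,dt\,d\gamma(u),
\]
where $I_u$ is the smallest interval containing $\{\langle u,z\rangle:z\in\Y\}$. The right side does not depend on $y$ or $y'$. The domain of integration has measure at most $\int2R\|u\|\,d\gamma(u)\le2R\sqrt d$, so the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{proof}[Proof for any norm]
We may assume $R>0$. Let $B\supseteq\Y$ be a closed ball of radius $R$. Let $Z$ be uniform on $B$ and $U$ uniform on the unit ball, independent of each other and of the sample. Put $p:=2d$. For $y\in B$ and $0<t\le1$, the point $Z_t:=(1-t)y+tZ$ is uniform on a subset of $B$ of relative volume $t^d$. By H\"older's inequality, every Borel function $h\ge0$ therefore satisfies
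\begin{equation}\label{eq:shrink}
\E_Z\,h(Z_t)\le t^{-1/2}\big(\E_Z\,h(Z)^p\big)^{1/p}.
\end{equation}

Let $g$ be the gradient of the norm, set to zero on the null set where it does not exist. Then $\|g\|_*\le1$. Put $V(z):=\int g(z-x)\,d\eta_i(x)$. Since $Z_t$ has a density, the fundamental theorem of calculus gives $\E_Z\|Z-x\|-\|y-x\|=\int_0^1\E_Z\langle g(Z_t-x),Z-y\rangle\,dt$ for every $x$. Integrating against $\eta_i$ and using \eqref{eq:shrink}, we obtain
\[
|\E_ZG_i(Z)-G_i(y)|\le2R\int_0^1\E_Z\|V(Z_t)\|_*\,dt\le4R\big(\E_Z\|V(Z)\|_*^p\big)^{1/p},\qquad\forall y\in B.
\]
Given $w\in\R^d$, choose a unit vector $u$ with $\langle w,u\rangle=\|w\|_*$. Then \eqref{eq:shrink}, for the unit ball and $t=\frac12$, gives $\|w\|_*=2\,\E_U\langle w,\frac{u+U}2\rangle\le2\sqrt2\,(\E_U|\langle w,U\rangle|^p)^{1/p}$. Hence
\begin{equation}\label{eq:morrey}
(\osc G_i)^p\le(16\sqrt2R)^p\,\E_{Z,U}|\langle V(Z),U\rangle|^p.
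\end{equation}
For fixed $(Z,U)$, the number $S:=\langle V(Z),U\rangle$ is again a centered sample mean of variables in $[-1,1]$. The inequality of \citet{Hoe} states that $\PP(|S|>s)\le2e^{-ms^2/2}$ for $s>0$. Integrating this tail gives $\E S^{2d}\le2\,d!\,(2/m)^d\le(4d/m)^d$. By \eqref{eq:morrey}, $\E(\osc G_i)^p\le(W/\sqrt m)^p$, and the claim follows because $p\ge2$.
\end{proof}

We can now prove the finite-sample bound. Uniqueness of the minimizer is not needed.

\begin{theorem}\label{thm:saa}
Let $\Y$ be a compact set containing a minimizer $y^\star$ of $\rho$, for instance $\Y_\varepsilon$ for the Euclidean norm or $\Y_\varepsilon^+$ for any norm. Let $\tilde y$ be a measurable minimizer of $\rho_\mm$ over $\Y$, and put $\sigma^2:=\max_i\Var\|y^\star-X_i\|$.
\begin{enumerate}
\item If $\lambda_1=\dots=\lambda_n$, then \eqref{eq:rate} holds with $\Delta=W$, even if $\sigma=\infty$.
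\item For every $\bm\lambda$, \eqref{eq:rate} holds with $\Delta=\sqrt n\,(W+2\sigma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\rho_\mm(\tilde y)\le\rho_\mm(y^\star)$,
\[
0\le\rho(\tilde y)-\rho^\star\le(\rho_\mm-\rho)(y^\star)-(\rho_\mm-\rho)(\tilde y).
\]
In case (1), $\rho_\mm-\rho=\sum_i\lambda_1\omega_iG_i$ and $L=\sum_i\lambda_1\omega_i$. The right side is then at most $\sum_i\lambda_1\omega_i\osc G_i$, and Lemma~\ref{lem:osc} applies.

In case (2), \eqref{eq:lip} bounds the right side by $L\max_iH_i$, where $H_i:=\osc G_i+2|G_i(y^\star)|$. Lemma~\ref{lem:osc} and $\E G_i(y^\star)^2\le\sigma^2/m$ give $(\E H_i^2)^{1/2}\le(W+2\sigma)/\sqrt m$. Finally, $\E\max_iH_i\le(\sum_i\E H_i^2)^{1/2}$.
\end{proof}

\begin{remark}
In the Euclidean proof of Lemma~\ref{lem:osc}, the length of $I_u$ depends only on the component of $u$ parallel to the affine hull of $\Y$. So $d$ may be replaced by the dimension of that hull. For the convex set $\Y_\varepsilon$, both this dimension and $R$ are determined by the covering numbers. Thus part (1) is the original statement for the Euclidean min-sum objective. In part (2), if all demands are supported in $\Y$, then $\sigma\le R$, so $\Delta$ depends only on $\Y$ and $n$.
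\end{remark}

\begin{remark}
Part (2) uses the ordered sum only through \eqref{eq:lip}. It therefore extends to unsorted weights $\lambda_i\ge0$, with $L:=\max_\tau\sum_i\lambda_i\omega_{\tau(i)}$. Indeed, $\OO$ is then still continuous and piecewise linear, and its gradients are permutations of $\bm\lambda$.
\end{remark}

\section{Spherically Symmetric Demands: The Optimal Error Bound}\label{sec:sym}

We now replace each demand by a single point $c_i$. The deterministic objective and the error bound of \citet{BM} are
\[
\rho_c(y):=\OO\big((\omega_i\|y-c_i\|)_i\big),\qquad
\nu_{\bm\lambda}:=2\,\OO\big((\omega_i\E\|X_i-c_i\|)_i\big).
\]
The only property of a center of symmetry that we need is that it is the mean.

\begin{theorem}\label{thm:centers}
For any norm, let $c_i=\E X_i$ for all $i\in[n]$, and let $y^c$ be any minimizer of $\rho_c$. Then $0\le\rho(y^c)-\rho^\star\le\frac12\nu_{\bm\lambda}$.
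\end{theorem}

\begin{proof}
By Jensen's inequality and the triangle inequality,
\[
\|y-c_i\|\le\E\|y-X_i\|\le\|y-c_i\|+\E\|X_i-c_i\|,\qquad\forall y\in\R^d.
\]
As $\OO$ is monotone and subadditive, $\rho_c\le\rho\le\rho_c+\frac12\nu_{\bm\lambda}$. Hence, for a minimizer $y^\star$ of $\rho$,
\[
\rho^\star\le\rho(y^c)\le\rho_c(y^c)+\tfrac12\nu_{\bm\lambda}\le\rho_c(y^\star)+\tfrac12\nu_{\bm\lambda}\le\rho^\star+\tfrac12\nu_{\bm\lambda}.\qedhere
\]
\end{proof}

A demand is \emph{spherically symmetric} about $c_i$ if $X_i-c_i$ is distributed as a random radius times an independent uniform point of the Euclidean unit sphere. Theorem~8 of \citet{BM} is the following statement with $\nu_{\bm\lambda}$ in place of $\frac12\nu_{\bm\lambda}$.

\begin{corollary}\label{cor:sym}
If each $X_i$ is spherically symmetric about $c_i$, then every minimizer $y^c$ of $\rho_c$ satisfies $|\rho^\star-\rho(y^c)|\le\frac12\nu_{\bm\lambda}$.
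\end{corollary}

\begin{proof}
The vectors $X_i-c_i$ and $c_i-X_i$ have the same law, so $\E X_i=c_i$.
\end{proof}

\section{Validation on Extremal Instances}\label{sec:ex}

The examples in this section are not used in the proofs. They show that the constant of Section~\ref{sec:sym} is optimal and that the corrections of Section~\ref{sec:saa} are needed.

\subsection*{Centers}

\begin{ex}\label{ex:sharp}
Take the Euclidean norm, a unit vector $e$, and $\bm\lambda=(1,1)$. Let $X_1$ be any spherically symmetric demand about $0$ with $s:=\E\|X_1\|>0$. For $t>0$, let $X_2\equiv te$ and $(\omega_1,\omega_2)=(1+t^{-2},1)$. The unique minimizer of $\rho_c$ is $0$. As $t\to\infty$, dominated convergence gives $\E\|te-X_1\|-t\to-\E\langle e,X_1\rangle=0$. Therefore
\[
\rho(0)-\rho^\star\ge\rho(0)-\rho(te)=\omega_1s+t-\omega_1\E\|te-X_1\|\longrightarrow s,
\]
while $\frac12\nu_{\bm\lambda}=\omega_1s\to s$. So the factor $\frac12$ cannot be lowered in any dimension.
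\end{ex}

\subsection*{Samples}
In both examples below, the first moments are finite and the minimizer is unique.

\begin{ex}[The search region]\label{ex:l1}
The convex hull property of Weber points is a planar or Euclidean phenomenon \citep{WH,DM}. Take the $\ell_1$ norm on $\R^3$, $X_i\equiv e_i$ for $i\in[3]$, all $\lambda_i=\omega_i=1$, $K_i=\{e_i\}$ and $\varepsilon=0$. Then
\[
\rho_\mm(y)=\rho(y)=\sum_{k=1}^3\big(|y_k-1|+2|y_k|\big).
\]
The unique minimizer is $0$, with value $3$, whereas $\rho\equiv4$ on $\Y_\varepsilon=\conv\{e_1,e_2,e_3\}$. The error over $\Y_\varepsilon$ is thus $1$ for every sample size. This also contradicts Proposition~4 of \citet{BM} for general norms; its proof uses the Euclidean formula for the gradient.
\end{ex}

\begin{ex}[The constant]\label{ex:line}
Take $d=1$, $\bm\lambda=(1,0,\dots,0)$, and $\omega_i=1$, $m_i=m$ for all $i$, so that $L=1$. Let $X_1\equiv-1$, and let $X_2,\dots,X_n$ be independently sampled copies of a variable $T\ge1$ with mean $2$. By Markov's inequality, we may take $K_1=\{-1\}$, $K_i=[1,5]$ for $i\ge2$, and $\varepsilon=\frac14$. Then $\Y_\varepsilon=[-4,8]$, whatever $n$ and $T$ are.

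We have $\rho(y)\ge\max\{y+1,2-y\}$, with equality at $\frac12$. So the unique minimizer is $\frac12$ and $\rho^\star=\frac32$. Let $M$ be the largest of the $n-1$ sample means of $T$. For $y\le b:=\min\{1,(M-1)/2\}$ we have $\rho_\mm(y)=M-y$, which is strictly decreasing. Hence $\tilde y\ge b$, and
\[
\rho(\tilde y)-\rho^\star\ge\tfrac12\min\{1,M-2\}.
\]
We make three choices of $T$.
\begin{enumerate}
\item \emph{The constant must depend on $n$, even for bounded demands.} Let $T$ be uniform on $\{1,3\}$. For fixed $m$, $\PP(M=3)\to1$ as $n\to\infty$. A constant valid for all $n$ would satisfy $\Delta\ge\sqrt m/2$ for every $m$.

\item \emph{The term $\sigma\sqrt n$ has the right order.} Fix $n\ge3$ and $s>0$, let $m$ be large, and put $N:=(n-1)m$. Let $T:=2-s/\sqrt N+s\sqrt N\beta$, where $\beta$ is Bernoulli with mean $1/N$. Then $\sigma\le s$. With probability at least $\frac12$, some draw has $\beta=1$, and then $M-2\ge s(n-2)/\sqrt N$. The expected error is therefore at least $s\sqrt n/(12\sqrt m)$.

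\item \emph{With only first moments, the rate fails.} Let $n=2$ and $\PP(T-1>t)=(1+2t)^{-3/2}$ for $t\ge0$. By the stable limit theorem \citep[Sec.~XVII.5]{Fel}, $m^{1/3}(M-2)$ converges in law to a nondegenerate $\frac32$-stable variable with mean zero. So, for some $\kappa>0$ and all large $m$, the expected error is at least $\kappa m^{-1/3}$.
\end{enumerate}
\end{ex}

\section{Conclusions}\label{sec:conc}

The error of replacing demands by their centers is controlled by convexity and the triangle inequality. Spherical symmetry serves only to identify the mean. The sampling error is controlled by writing differences of distances as integrals of bounded functions, which removes the supremum over locations before any expectation is taken. Ordered objectives differ from the min-sum objective in one respect: a sampling error that is constant in the location can change the ranking of the demands. This is why their number and their variances must enter the finite-sample bound.

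\end{document}
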